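\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\supp}{\operatorname{supp}}

\title{Narrowband Convolutions in Dimension Three Are Universal\\ for the Stability of Self-Adjoint Algebraic Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of algebraic neural networks explains the stability of convolutional and graph networks by treating both as instances of one algebraic model. We prove a converse. Fix one convolutional shift in dimension $d\geq3$, such as the adjacency operator of $\Z^3$, and a frequency at which the level surface of its symbol has two nonzero principal curvatures. Every finite-dimensional model with a Hermitian shift, together with any Hermitian perturbation, is reproduced to arbitrary accuracy in each sufficiently narrow band around that frequency. Only one channel is used, and the perturbation becomes a pointwise multiplier of at most twice the norm. Hence, for every continuous band-pass profile, the worst error over all self-adjoint representations is, in the narrowband limit, at most twice the worst error of this one convolution under pointwise perturbations. For the Schr\"odinger operator on $\R^{1+2}$ and the wave operator on $\R^{1+3}$ no limit is needed. The result fails for the continuous-time shift on the line, and dimension two is left open. The proof rests on a construction of Kakeya type.
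\end{abstract}

\section{Introduction}

The stability theorems for convolutional neural networks (CNNs)~\cite{mallat} and for graph neural networks (GNNs)~\cite{gama} look alike. Parada-Mayorga and Ribeiro~\cite{pr1,pr2} asked for a structural reason. Their answer is that both architectures represent the same algebra, so that one calculation gives sufficient conditions for both. This leaves open whether the stability properties themselves are the same. An abstract model has an arbitrary shift and an arbitrary perturbation. A convolution has one fixed, translation invariant shift, and an error in its gains is described by one scalar per sample. One might expect it to be far more stable than the abstract theory can see.

On the abstract side, a filter is Lipschitz stable to additive perturbations in all self-adjoint representations exactly when it is \emph{operator Lipschitz}. This class and the associated moduli of continuity are studied in~\cite{ap1,ap2}. It excludes $|\lambda|$~\cite{kato}, and indeed every function that is not differentiable everywhere~\cite{jw}. For time signals, Calder\'on's commutator theorem~\cite{calderon} makes $|\lambda|$ stable to pointwise perturbations, so there the expectation is correct. Frank~\cite{frank} recently showed that a Lipschitz constant alone does not control such commutators. That result produces bad filters, but it does not compare the two notions of stability for a given filter. Transference theorems such as~\cite{nr} do compare Fourier multipliers with abstract ones, but through matrix-valued functions, which here means an unbounded number of channels. Finally, to first order, stability of a radial filter to pointwise perturbations is an $L^2\times L^2\to L^1$ bound for a biradial bilinear multiplier. Such multipliers are studied in~\cite{bgsy}, and Fefferman's Kakeya method~\cite{fefferman} gives counterexamples for particular symbols and exponents~\cite{dg}.

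We show that from dimension three on, the expectation is wrong for narrowband filters. A single convolutional shift with a curved level surface approximately contains every finite Hermitian model, and pointwise perturbations of it reproduce every Hermitian perturbation (Theorem~\ref{thm:embed}). It follows that, for each band-pass profile and each perturbation size, the convolutional and the universal stability moduli agree within a factor of two as the bandwidth tends to zero (Theorem~\ref{thm:moduli}). We then treat fixed filters (Theorem~\ref{thm:fixed}) and networks (Theorem~\ref{thm:net}). We know of no earlier embedding of this kind with scalar perturbations in a fixed dimension.

Sections~\ref{sec:asm} and~\ref{sec:nn} fix the signal models and the networks, and Section~\ref{sec:def} describes the perturbations. The results are in Section~\ref{sec:results}. The embedding is constructed in Section~\ref{sec:proof}, and Section~\ref{sec:concl} concludes.

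\section{Algebraic Signal Models}\label{sec:asm}

An algebraic signal model $(\mathcal A,\mathcal M,\rho)$ consists of an algebra of filters, a space of signals and a representation of the first on the second~\cite{pm}. We take $\mathcal A=\C[g]$ and a separable Hilbert space $\mathcal M$. Throughout, the shift $S=\rho(g)$ is self-adjoint. A polynomial $p$ acts as $p(S)$, and the spectral theorem extends this action to continuous responses. We write $C_0(\R)$ for the continuous functions that vanish at infinity.

A model is \emph{convolutional} if $\mathcal M=\ell^2(\Z^d)$ and $S$ is the Fourier multiplier with a real trigonometric polynomial symbol $s$, or if $\mathcal M=L^2(\R^d)$ and $s$ is a real polynomial. Signals are scalar valued.

\begin{definition}
A frequency $\lambda_0\in\R$ is \emph{curved} if there is a point $\xi_0$ with $s(\xi_0)=\lambda_0$ and $\nabla s(\xi_0)\neq0$ at which the surface $\{s=\lambda_0\}$ has at least two nonzero principal curvatures.
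\end{definition}

Equivalently, the Hessian of $s$ has rank at least two on the tangent space. This forces $d\geq3$, and in these dimensions it is a mild condition. For $-\Delta$ on $\R^d$ every $\lambda_0>0$ is curved. For the adjacency operator of $\Z^d$, with $s=2\sum_i\cos\xi_i$, every $\lambda_0\in(-2d,2d)$ is curved. If $\lambda_0\neq0$, take $\xi_0$ with equal coordinates, where the Hessian is a nonzero multiple of $I$. If $\lambda_0=0$, take $\xi_0=(0,\pi,\pi/2,\dots,\pi/2)$.

Given a centre $\lambda_0$, a bandwidth $h>0$ and a profile $f\in C_0(\R)$, we put
\begin{equation}\label{eq:band}
S_h=\frac{S-\lambda_0}{h},\qquad p_h(\lambda)=f\Big(\frac{\lambda-\lambda_0}{h}\Big),\qquad\text{so that}\quad p_h(S)=f(S_h).
\end{equation}

\section{Algebraic Neural Networks}\label{sec:nn}

An algebraic neural network (AlgNN)~\cite{pr1} with $L$ layers and one feature per layer is the map $\Phi:x_0\mapsto x_L$ given by
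\begin{equation}\label{eq:net}
x_\ell=\sigma_\ell\big(f_\ell(S_\ell)x_{\ell-1}\big),\qquad \ell=1,\dots,L.
\end{equation}
Each layer has its own signal space, shift $S_\ell$ and filter $f_\ell$. The map $\sigma_\ell$ collects the nonlinearity and the pooling. It is $C_\ell$-Lipschitz and fixes $0$. We write $B_\ell=\|f_\ell\|_\infty$.

\section{Deformations in Algebraic Signal Models}\label{sec:def}

An \emph{absolute} perturbation replaces $S$ by $S+V$, with $V$ bounded and self-adjoint. A \emph{relative} perturbation replaces a bounded $S$ by $S+T_1S$, with $T_1$ self-adjoint and $\|T_1\|<1$. In the second case we put $G=I+T_1$ and
\begin{equation}\label{eq:similar}
p(S+T_1S)=G^{1/2}\,p\big(G^{1/2}SG^{1/2}\big)\,G^{-1/2}.
\end{equation}
This is an identity for polynomials and a definition for other responses.

In a convolutional model we call $V$ or $T_1$ \emph{pointwise} if it is multiplication by a real, bounded, compactly supported function. On $\Z^d$ a pointwise $T_1$ is an error in the gains of finitely many samples. It is compact and normal, so it belongs to the perturbation model of~\cite{pr1}.

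The worst error of a filter $f$ over all representations is its operator modulus of continuity,
\[
\Omega_f(\varepsilon)=\sup\big\{\|f(A+B)-f(A)\|:\ A,B\text{ Hermitian matrices of any size},\ \|B\|\leq\varepsilon\big\}.
\]
The function $f$ is operator Lipschitz if $\Omega_f(\varepsilon)/\varepsilon$ is bounded. Splitting $B$ in halves gives $\Omega_f(\varepsilon)\leq2\Omega_f(\varepsilon/2)$. For $f\in C_0(\R)$ we have, in every self-adjoint model,
\begin{equation}\label{eq:upper}
\|f(S+V)-f(S)\|\leq\Omega_f(\|V\|).
\end{equation}
Indeed, spectral truncations of $S$, and then finite rank compressions of $S$ and $V$, converge in the strong resolvent sense, and the norm is strongly lower semicontinuous.

The next definition says that one perturbed model is almost a subrepresentation of another.

\begin{definition}\label{def:realize}
A pair $(P,\tilde P)$ of operators on a Hilbert space \emph{$\eta$-realizes} a pair $(A,\tilde A)$ of $n\times n$ matrices if there are linear maps $W_0$ and $W_1$ from $\C^n$ into the domains of $P$ and $\tilde P$ such that
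\[
\|W_0^*W_0-I\|\leq\eta,\qquad \|W_1-W_0\|\leq\eta,\qquad \|PW_0-W_0A\|\leq\eta,\qquad \|\tilde PW_1-W_1\tilde A\|\leq\eta .
\]
\end{definition}

\section{Stability Results}\label{sec:results}

\subsection{Embedding of Algebraic Signal Models}

\begin{theorem}\label{thm:embed}
Let $\lambda_0$ be a curved frequency of a convolutional shift $S$. Let $A,B$ be Hermitian $n\times n$ matrices and let $\eta>0$. For every sufficiently small $h>0$ there is a pointwise $V$ with
\[
\|V\|\leq2\|B\|
\]
such that $(S_h,S_h+V)$ $\eta$-realizes $(A,A+B)$.
\end{theorem}
\begin{proof} See Section~\ref{sec:proof}. \end{proof}

The shift $S$ is fixed before $A$ and $B$ are chosen, and the constant does not depend on $n$. For example, $A$ may be the adjacency matrix of any weighted undirected graph and $B$ any change of its edges. The graph is then encoded in the input signals on the grid, and the change of edges in one scalar function.

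\subsection{Stability of Algebraic Filters}

We first record that a realization transfers the error of a filter.

\begin{lemma}\label{lem:transfer}
Let the self-adjoint pair $(P,\tilde P)$ $\eta$-realize the Hermitian pair $(A,\tilde A)$, with $\eta\leq1$. If $f$ is bounded and $L_0$-Lipschitz on $\R$, then
\[
\|f(\tilde A)-f(A)\|\leq(1+C\eta)\|f(\tilde P)-f(P)\|+C\eta ,
\]
where $C$ depends only on $A$, $\tilde A$ and $L_0$.
\end{lemma}
\begin{proof}
We may assume $f(0)=0$. If $Ax=\lambda x$ and $\|x\|=1$, the spectral theorem gives
\[
\|(f(P)-f(\lambda))W_0x\|\leq L_0\|(P-\lambda)W_0x\|\leq L_0\eta .
\]
Hence $\|f(P)W_0-W_0f(A)\|\leq\sqrt n\,L_0\eta$. The same holds for $\bar f,\tilde P,W_1,\tilde A$. Since $W_1^*W_0=I+O(\eta)$, we get
$W_1^*(f(\tilde P)-f(P))W_0=f(\tilde A)-f(A)+O(\eta)$.
Finally, $\|W_0\|\|W_1\|\leq1+O(\eta)$.
\end{proof}

\begin{theorem}\label{thm:moduli}
Let $\lambda_0$ be a curved frequency of a convolutional shift $S$, let $f\in C_0(\R)$ and let $\varepsilon>0$. Let $\Gamma_h$ be the supremum of $\|p_h(S+V)-p_h(S)\|$ over pointwise $V$ with $\|V\|\leq h\varepsilon$. Then
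\begin{equation}\label{eq:main}
\tfrac12\,\Omega_f(\varepsilon)\ \leq\ \liminf_{h\to0}\Gamma_h\ \leq\ \limsup_{h\to0}\Gamma_h\ \leq\ \Omega_f(\varepsilon).
\end{equation}
On $\Z^d$, if $\lambda_0\neq0$, then \eqref{eq:main} also holds for the relative perturbations $S+T_1S$ with $T_1$ pointwise and $\|T_1\|\leq h\varepsilon/|\lambda_0|$. In both cases the upper bound remains true when the supremum is extended to all bounded self-adjoint shifts and all self-adjoint $V$ or $T_1$ of the stated size.
\end{theorem}
\begin{proof}
For absolute perturbations the upper bound is \eqref{eq:upper}. For the lower bound we may assume that $f$ is Lipschitz, since replacing $f$ by $f_1$ changes each term of \eqref{eq:main} by at most $2\|f-f_1\|_\infty$. Let $\|B\|\leq\varepsilon/2$. Theorem~\ref{thm:embed} and Lemma~\ref{lem:transfer} give
\[
\|f(A+B)-f(A)\|\leq(1+C\eta)\liminf_{h\to0}\Gamma_h+C\eta .
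\]
Letting $\eta\to0$, we find $\liminf\Gamma_h\geq\Omega_f(\varepsilon/2)\geq\Omega_f(\varepsilon)/2$.

For relative perturbations it suffices to show that $\|p_h(S+T_1S)-p_h(S+\lambda_0T_1)\|\to0$, uniformly in $S$ and $T_1$. Put $V=\lambda_0T_1/h$, so that $\|V\|\leq\varepsilon$, and
\begin{equation}\label{eq:hat}
\hat S_h=\frac{G^{1/2}SG^{1/2}-\lambda_0}{h}=G^{1/2}S_hG^{1/2}+V .
\end{equation}
For $z=\pm i$ we have
\[
\hat S_h-z=G^{1/2}\big(S_h+V-z+(G^{-1}-I)(V-z)\big)G^{1/2}.
\]
As $G=I+O(h)$, the resolvents of $\hat S_h$ and $S_h+V$ at $\pm i$ differ by $O(h)$, uniformly. Polynomials in $(\lambda\pm i)^{-1}$ are dense in $C_0(\R)$, so $\|f(\hat S_h)-f(S_h+V)\|\to0$ uniformly. The conjugation in \eqref{eq:similar} costs a further $O(h)$.
\end{proof}

Theorem~\ref{thm:moduli} concerns the full error, with no linearization, and needs no smoothness of $f$. It says that for selective filters the bound valid in all self-adjoint representations is sharp, up to a factor of two, on a single grid. We turn to filters that do not vary with $h$.

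\begin{theorem}\label{thm:fixed}
Let $S$ be a convolutional shift.
\begin{enumerate}
\item[(a)] Suppose that $S$ acts on $L^2(\R^d)$, that $0$ is curved, and that $s(r^{a_1}\xi_1,\dots,r^{a_d}\xi_d)=r\,s(\xi)$ for some real $a_i$ and all $r>0$. Then for every $f\in C_0(\R)$ and $\varepsilon>0$,
\[
\tfrac12\,\Omega_f(\varepsilon)\leq\sup_{V\text{ pointwise},\ \|V\|\leq\varepsilon}\|f(S+V)-f(S)\|\leq\Omega_f(\varepsilon).
\]
In particular, $f$ is Lipschitz stable to pointwise perturbations of $S$ if and only if it is operator Lipschitz. This applies to $s=\xi_1+\xi_2^2+\xi_3^2$ on $\R^3$ and to $s=\xi_1^2-\xi_2^2-\xi_3^2-\xi_4^2$ on $\R^4$.
\item[(b)] Let $p$ be bounded and Lipschitz on $\R$, with different one-sided derivatives at a curved frequency $\lambda_0$. Then no constant $K$ gives $\|p(S+V)-p(S)\|\leq K\|V\|$ for all small pointwise $V$. On $\Z^d$, if $\lambda_0\neq0$, no constant $K$ gives $\|p(S+T_1S)-p(S)\|\leq K\|T_1\|$ for all small pointwise $T_1$.
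\end{enumerate}
\end{theorem}
\begin{proof}
(a) A unitary dilation conjugates $S/h$ to $S$ and preserves the class of pointwise operators. So $\Gamma_h$, with $\lambda_0=0$, does not depend on $h$, and Theorem~\ref{thm:moduli} applies. The paraboloid in $\R^3$ and the light cone in $\R^4$ each have two nonzero principal curvatures.

(b) The functions $f_h(x)=(p(\lambda_0+hx)-p(\lambda_0))/h$ are uniformly Lipschitz. They converge pointwise to $f_0(x)=ax+b|x|$ with $b\neq0$. Suppose that the first bound holds, and take $V$ from Theorem~\ref{thm:embed}. Then $\|f_h(S_h+V)-f_h(S_h)\|\leq2K\|B\|$ for small $h$. Apply Lemma~\ref{lem:transfer}, and let $h\to0$ and then $\eta\to0$. We obtain $\|f_0(A+B)-f_0(A)\|\leq2K\|B\|$ for all Hermitian $A,B$. This is impossible, because $|x|$ is not operator Lipschitz~\cite{kato}.

For the second bound take $T_1=hV/\lambda_0$. Since $\|S_hW_1\|=O(1)$, formula \eqref{eq:hat} gives $\hat S_hG^{-1/2}W_1=(S_h+V)W_1+O(h)$. So $(S_h,\hat S_h)$ $2\eta$-realizes $(A,A+B)$ for small $h$. By \eqref{eq:similar}, the operators $p(G^{1/2}SG^{1/2})$ and $p(S+T_1S)$ differ by $O(\|T_1\|)$. The assumed bound therefore gives $\|f_h(\hat S_h)-f_h(S_h)\|\leq K'\|B\|$, with $K'$ independent of $A$ and $B$, and we conclude as before.
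\end{proof}

A triangular response satisfies, on the real axis, the Lipschitz and Lipschitz integral conditions of~\cite{pr1}. By (b), these two conditions alone do not give a uniform Lipschitz bound even for gain errors on $\Z^3$.

\subsection{Stability of Algebraic Neural Networks}

Let $S$ be the adjacency operator of $\Z^3$ and fix $\lambda_0\in(-6,6)$. For real $f\in C_0(\R)$, define the error of one narrowband CNN layer by
\[
\Delta(f,\varepsilon)=\liminf_{h\to0}\ \sup_{V,x}\big\|\mathrm{ReLU}(p_h(S+V)x)-\mathrm{ReLU}(p_h(S)x)\big\| .
\]
Here $V$ is pointwise with $\|V\|\leq h\varepsilon$, and $x$ is a real signal of norm one.

\begin{theorem}\label{thm:net}
For real $f\in C_0(\R)$ we have $\Delta(f,\varepsilon)\leq\Omega_f(\varepsilon)\leq4\Delta(f,\varepsilon)$. Let $\Phi$ be an AlgNN \eqref{eq:net} with real filters $f_\ell\in C_0(\R)$ and arbitrary self-adjoint shifts. Let $\tilde\Phi$ be obtained by adding to each $S_\ell$ an arbitrary self-adjoint operator of norm at most $\varepsilon_\ell$. Then
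\[
\|\tilde\Phi(x)-\Phi(x)\|\leq4\Big(\prod_{r=1}^LC_r\Big)\sum_{\ell=1}^L\Delta(f_\ell,\varepsilon_\ell)\Big(\prod_{r\neq\ell}B_r\Big)\|x\| .
\]
\end{theorem}
\begin{proof}
The ReLU is $1$-Lipschitz, so $\Delta\leq\Omega_f$. We have $u=\mathrm{ReLU}(u)-\mathrm{ReLU}(-u)$, and the norm of a real operator can be computed on real signals. Hence $\liminf\Gamma_h\leq2\Delta$, and Theorem~\ref{thm:moduli} gives $\Omega_f\leq4\Delta$.

Now perturb the layers one at a time. The input of layer $\ell$ has norm at most $\|x\|\prod_{r<\ell}C_rB_r$. By \eqref{eq:upper}, the output of that layer changes by at most $C_\ell\Omega_{f_\ell}(\varepsilon_\ell)$ times this norm. The remaining layers have Lipschitz constant at most $\prod_{r>\ell}C_rB_r$.
\end{proof}

This bound has the form of the network bound in~\cite{pr1}, with the roles reversed: the behaviour of one CNN controls all self-adjoint AlgNNs, including GNNs on all undirected graphs. Three comments describe the scope of the results.
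\begin{itemize}
\item On $\Z^d$ the signals and perturbations built in Section~\ref{sec:proof} are finitely supported. So, for each small $h$, Theorem~\ref{thm:embed} also holds on all sufficiently large periodic grids.
\item Some hypothesis on the shift is necessary. Let $S=-i\,d/dx$ on $L^2(\R)$ and let $v'=V$. Then $S+V=e^{-iv}Se^{iv}$. Calder\'on's theorem~\cite{calderon} states that $\|[\,|S|,a]\|\leq C\|a'\|_\infty$ for Lipschitz multipliers $a$. It gives $\|\,|S+V-\lambda|-|S-\lambda|\,\|\leq C\|V\|$ for all real $\lambda$. For $f=(1-|x|)_+$ we get $\Gamma_h\leq2C\varepsilon$ for every $h$, although $f$ is not operator Lipschitz~\cite{jw}. So for this shift Theorems~\ref{thm:embed} and~\ref{thm:moduli} fail, whatever constant replaces $2$.
\item We give no estimate of how small $h$ must be. Our perturbations are pointwise multipliers, and we make no claim about the diffeomorphisms of~\cite{mallat}.
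\end{itemize}

\section{Proof of Theorem~\ref{thm:embed}}\label{sec:proof}

If $B\neq0$, we divide $A$ and $B$ by $\|B\|$ and rescale $h$. The case $B=0$ follows from any other by taking $V=0$ and $W_1=W_0$. So let $\|B\|=1$.

One coordinate $t$ of the domain plays the role of time. We first encode $(A,B)$ in many channels that are swapped in pairs, with a pairing that depends on $t$. We then assign to each channel a bundle of lines in $\R^{1+2}$, so that at each time a bundle overlaps its partner and essentially no other bundle. Where two bundles overlap, a scalar oscillating mask exchanges them. Finally, we replace lines by wave packets of $S$.

\subsection{A switching model}

\begin{lemma}\label{lem:switch}
For every $\eta>0$ there are a partition of an interval $[0,\tau]$ into intervals $J_1,\dots,J_m$, a finite set $\Lambda$, and involutions $\pi_1,\dots,\pi_m$ of $\Lambda$ without fixed points, with the following property. On $L^2(\R;\C^\Lambda)$ put $(\Pi u)_\alpha(t)=u_{\pi_j\alpha}(t)$ for $t\in J_j$, and $(\Pi u)(t)=0$ for $t\notin[0,\tau]$. Then $(-i\partial_t,-i\partial_t+\Pi)$ $\eta$-realizes $(A,A+B)$, with maps into $C_c^\infty((0,\tau);\C^\Lambda)$.
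\end{lemma}
\begin{proof}
We start with the Halmos dilation~\cite{halmos}. Put $R=(I-B^2)^{1/2}$ and $B'=\left(\begin{smallmatrix}0&R\\R&0\end{smallmatrix}\right)$, and replace $(A,B)$ by $(A\oplus A,\,B\oplus(-B))$. A realization of the new pair restricts to one of the old pair. Now $B\pm B'$ are Hermitian and unitary. We still call the size $n$.

Choose $\tau$ and $\chi\in C_c^\infty(0,\tau)$ with $\|\chi\|_2=1$ and $\|\chi'\|_2$ small. Let $r$ be a periodic square wave with values $\pm1$ and a bounded primitive $q$. Put
\[
Y_0=\chi(t)e^{itA},\qquad Y_1=\chi(t)e^{itA}\Big(I-\frac iN\,q(Nt)B'\Big),\qquad X(t)=e^{itA}\big(B+r(Nt)B'\big)e^{-itA}.
\]
Then $Y_1-Y_0=O(1/N)$ and $-iY_0'-Y_0A=-i\chi'e^{itA}$. In the next expression the two terms with $r(Nt)B'$ cancel, so that
\[
-iY_1'+XY_1-Y_1(A+B)=-i\chi'e^{itA}+O(1/N)\quad\text{in }L^2 .
\]
Fix a large $N$. With arbitrarily small further errors we may mollify $Y_1$, and replace the piecewise continuous function $X$ by one of its values $X_j$ on each interval $J_j$ of a fine partition. Every $X_j$ is Hermitian and unitary.

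It remains to turn the $X_j$ into permutations. We discretize their action on the unit sphere of $\C^n$. Take unit vectors $\psi_1,\dots,\psi_M$ whose empirical measure is close to the uniform measure. Its image under $X_j$ is equally close, so the two empirical measures are close in the quadratic Wasserstein distance. By Birkhoff's theorem an optimal coupling is given by a permutation $\iota_j$. Thus $M^{-1}\sum_k|\psi_{\iota_jk}-X_j\psi_k|^2$ is as small as we wish, for all $j$.

Let $\Lambda=\{1,\dots,M\}\times\{+,-\}$, and let $\pi_j$ exchange $(k,+)$ and $(\iota_jk,-)$. Write $\Pi_j$ for its permutation matrix. Define $Z:\C^n\to\C^\Lambda$ by $(Zx)_{(k,\pm)}=(n/2M)^{1/2}\psi_k^*x$. Then $Z^*Z=(n/M)\sum_k\psi_k\psi_k^*$ is close to $I$. Using $X_j=X_j^*=X_j^{-1}$, we also find
\[
\|\Pi_jZ-ZX_j\|^2\leq\frac nM\sum_k|\psi_{\iota_jk}-X_j\psi_k|^2 .
\]
So $W_0=ZY_0$ and $W_1=ZY_1$ have the required properties.
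\end{proof}

\subsection{Bundles of lines with prescribed overlaps}

A pair $(a,b)$ stands for the line $t\mapsto a+tb$. For a density $\mu$ on $\R^k\times\R^k$, with $k=1$ or $2$, the intensity at time $t$ is
\[
R_t\mu(y)=\int\mu(y-tb,b)\,db .
\]
It has the same integral as $\mu$. The first lemma is a weighted variant of the classical Besicovitch construction, in the binary form used by Keich~\cite{keich}.

\begin{lemma}\label{lem:kakeya}
Let $J\subset[0,\tau]$ be an interval and let $\gamma>0$. There are continuous probability densities $\beta_N$ on $\R\times\R$, supported in one fixed disc, and a constant $C$ such that
\begin{enumerate}
\item[(i)] $R_t\beta_N\leq C$ for all $N$ and all $t\in[0,\tau]$ with $\operatorname{dist}(t,J)\geq\gamma$;
\item[(ii)] $\int_J|\supp R_t\beta_N|\,dt\to0$ as $N\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $t_1<\dots<t_N$ be equally spaced from one end of $J$ to the other. For $\epsilon\in\{0,1\}^N$ put
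\[
z_\epsilon=\sum_{i=1}^N\epsilon_i2^{-i}e^{-t_i/\gamma}(-t_i,1).
\]
Fix a continuous probability density $\phi$ supported in the unit disc. Let $\beta_N$ be the average of the $2^N$ bumps $4^N\phi(2^N(\cdot-z_\epsilon))$. At time $t$ the line $z_\epsilon$ is at position $\sum_i\epsilon_i2^{-i}m_i$, where $m_i=e^{-t_i/\gamma}(t-t_i)$. Each bump contributes to $R_t\beta_N$ a function bounded by $2\|\phi\|_\infty$ and supported within $(1+\tau)2^{-N}$ of that position.

If $\operatorname{dist}(t,J)\geq\gamma$, the function $u\mapsto e^{-u/\gamma}|t-u|$ is nonincreasing on $J$. Suppose that two sequences first differ at $i$. Their positions then differ by at least
\[
|m_i|\Big(2^{-i}-\sum_{i<l\leq N}2^{-l}\Big)\geq\gamma e^{-\tau/\gamma}2^{-N}.
\]
So the contributions have bounded overlap, which proves (i).

If $t$ is interior to $J$, let $t_i$ be the nearest of the chosen points. Then $\sum_{l>i}2^{-l}|m_l|\leq C2^{-i}/N$. So the support is covered by $2^i$ intervals of length $C(2^{-i}/N+2^{-N})$. Its measure is at most $C(1/N+2^{i-N})$, which tends to $0$. Dominated convergence gives (ii).
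\end{proof}

The next lemma is the geometric core of the proof, and the place where two transverse dimensions are used. It is in the spirit of Falconer's sets with prescribed projections~\cite{falconer}. Here, however, different measures must have projections that agree in $L^1$.

\begin{lemma}\label{lem:sundial}
Let the intervals $J_1,\dots,J_m$ partition $[0,\tau]$. For each $j$ let $\mathcal P_j$ be a partition of a finite set $\Lambda$, and let $c_j(\alpha)$ be the class of $\alpha$. For every $\eta>0$ there are continuous, compactly supported probability densities $\mu_\alpha$ on $\R^2\times\R^2$, and Borel functions $\Theta_{j,c}\geq0$ on $J_j\times\R^2$ for $c\in\mathcal P_j$, such that $\Theta_{j,c}\Theta_{j,c'}=0$ for $c\neq c'$ and
\begin{equation}\label{eq:sundial}
\sum_{j=1}^m\int_{J_j}\int_{\R^2}\big|R_t\mu_\alpha(y)-\Theta_{j,c_j(\alpha)}(t,y)\big|\,dy\,dt\leq\eta\qquad(\alpha\in\Lambda).
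\end{equation}
\end{lemma}
\begin{proof}
Fix pairwise nonparallel unit vectors $e_1,\dots,e_m\in\R^2$ and put $\ell_j(a,b)=(e_j\cdot a,\,e_j\cdot b)$. Fix a continuous probability density $w$ supported in the unit ball of $\R^4$. Let $\gamma>0$ be small. Below, $C$ denotes constants that do not depend on $\gamma$.

\emph{Construction.} Apply Lemma~\ref{lem:kakeya} to $J_j$ and $\gamma$, and call its constant $M_j\geq1$. Let $Q_j$ be an axis-parallel square of side at least $1$ that contains $z-\supp\beta$ for all $|z|\leq1$ and all densities $\beta$ of that sequence. For an integer $K_j$ and a member $\beta^{(j)}$ of the sequence, set
\[
G_{j,c}(z)=\frac{|Q_j|}{K_j}\sum_{k=1}^{K_j}\beta^{(j)}(z-Y_{j,c,k}),\qquad c\in\mathcal P_j .
\]
The points $Y_{j,c,k}$ are all independent, and $Y_{j,c,k}$ is uniform in $Q_j$. We have $\E G_{j,c}\leq1$ everywhere. For $|z|,|z'|\leq1$,
\[
\E G_{j,c}(z)=1,\qquad \E\, G_{j,c}(z)G_{j,c}(z')\leq1+\kappa_j(z-z'),\qquad
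\kappa_j(v)=\frac{|Q_j|}{K_j}\int\beta^{(j)}(z+v)\beta^{(j)}(z)\,dz .
\]
If $t\in[0,\tau]$ and $\operatorname{dist}(t,J_j)\geq\gamma$, property (i) gives
\begin{equation}\label{eq:line}
\int_\R\kappa_j\big(r(-t,1)\big)\,dr=\frac{|Q_j|}{K_j}\int\big(R_t\beta^{(j)}\big)^2\leq\frac{M_j|Q_j|}{K_j}.
\end{equation}
The last bound does not depend on the choice of $\beta^{(j)}$. Using (ii), we can therefore choose $K_1,\beta^{(1)},K_2,\beta^{(2)},\dots$ in this order so that
\begin{equation}\label{eq:choice}
\frac{M_j|Q_j|}{K_j}\prod_{i<j}\big(1+\|\kappa_i\|_\infty\big)\leq\gamma^2,\qquad K_j\int_{J_j}|\supp R_t\beta^{(j)}|\,dt\leq\gamma .
\end{equation}
Define
\[
\mu_\alpha=w\prod_{j=1}^mG_{j,c_j(\alpha)}\circ\ell_j,\qquad \Theta^0_{j,c}(t,\cdot)=R_t\big(w\cdot G_{j,c}\circ\ell_j\big).
\]

\emph{During $J_j$ only the $j$th factor is visible.} Fix $\alpha$, put $c=c_j(\alpha)$, and let $t\in J_j$ be at distance at least $\gamma$ from the ends of $J_j$. Write $b=b_1e_j+b_2e_j^\perp$ and evaluate all functions at $(y-tb,b)$. Then $\ell_j$ does not depend on $b_2$, so
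\[
R_t\mu_\alpha(y)-\Theta^0_{j,c}(t,y)=\int (G_{j,c}\circ\ell_j)\,\Xi\,db_1,\qquad
\Xi=\int w\Big(\prod_{i\neq j}G_{i,c_i(\alpha)}\circ\ell_i-1\Big)db_2 .
\]
For $i\neq j$, increasing $b_2$ by $r$ moves $\ell_i$ by $r\vartheta_i(-t,1)$, where $\vartheta_i=e_i\cdot e_j^\perp\neq0$. By independence,
\[
\E\,\Xi^2\leq2\|w\|_\infty^2\int_\R\Big(\prod_{i\neq j}\big(1+\kappa_i(r\vartheta_i(-t,1))\big)-1\Big)dr\leq C\gamma^2 .
\]
For the last step use $\prod_i(1+\kappa_i)-1\leq\sum_i\kappa_i\prod_{i'<i}(1+\|\kappa_{i'}\|_\infty)$, together with \eqref{eq:line} and \eqref{eq:choice}. The variable $\Xi$ is independent of $G_{j,c}$, and it vanishes unless $|y|\leq1+\tau$ and $|b_1|\leq1$. Hence
\[
\E\,\|R_t\mu_\alpha-\Theta^0_{j,c}(t,\cdot)\|_{L^1}\leq C\gamma .
\]
At the remaining times, which have total measure at most $2m\gamma$, this expectation is at most $2$. So the left side of \eqref{eq:sundial}, with $\Theta^0$ in place of $\Theta$, has expectation at most $C\gamma$.

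\emph{Different classes are almost disjoint.} If $\Theta^0_{j,c'}(t,y)>0$, then $R_tG_{j,c'}(e_j\cdot y)>0$. This event has probability at most $K_j|\supp R_t\beta^{(j)}|$, because $a+tb$ has density at most $1$ when $(a,b)$ is uniform in $Q_j$. For $c'\neq c$ the event is independent of $\Theta^0_{j,c}$. Let $\Theta_{j,c}$ equal $\Theta^0_{j,c}$ where all the other $\Theta^0_{j,c'}$ vanish, and $0$ elsewhere. These functions have pairwise products zero, and \eqref{eq:choice} gives
\[
\E\int_{J_j}\int\big(\Theta^0_{j,c}-\Theta_{j,c}\big)\leq|\Lambda|\gamma .
\]

\emph{Normalization.} The mass $\int\Theta^0_{j,c}(t,y)\,dy$ is an average of $K_j$ independent nonnegative variables with mean $1$, each bounded by $C|Q_j|$. Its variance is at most $C|Q_j|/K_j\leq C\gamma^2$. Comparing masses and averaging over $t$, we get $\E|\int\mu_\alpha-1|\leq C\gamma$. Choose an outcome for which the sum of all the errors is at most $C\gamma$. Divide each $\mu_\alpha$ by its mass, and take $\gamma$ small.
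\end{proof}

\subsection{A transport model with a scalar mask}

Given a finite set $K$ and slopes $b_k\in\R^2$, $k\in K$, let $D$ be the operator on $L^2(\R^{1+2};\C^K)$ that acts on the $k$th component as $-i(\partial_t+b_k\cdot\nabla_y)$. A \emph{mask} is a real function
\[
F(z,\theta)=\sum_\nu F_\nu(z)e^{i\nu\cdot\theta},\qquad |F|\leq2,\qquad\theta\in(\R/2\pi\Z)^K .
\]
The sum is finite, it runs over $\nu\in\Z^K$ with $\sum_k\nu_k=0$, and $F_\nu\in C_c^\infty$. The \emph{coupling matrix} of $F$ is
\[
H^F_{kl}(z)=\E\big[F(z,\theta)e^{-i\theta_k}e^{i\theta_l}\big],
\]
with $\theta$ uniform. We use the same formula when $F$ is merely bounded and measurable.

\begin{lemma}\label{lem:mask}
For every $\eta>0$ there are slopes and a mask $F$ such that $(D,D+H^F)$ $\eta$-realizes $(A,A+B)$, with maps into $C_c^\infty(\R^{1+2};\C^K)$.
\end{lemma}
\begin{proof}
Take the model of Lemma~\ref{lem:switch} with error $\eta/2$ and maps $W_0,W_1$. Each step below changes the four errors by an arbitrarily small amount.

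\emph{From channels to bundles.} Apply Lemma~\ref{lem:sundial}, with a small error $\eta'$, to the partitions of $\Lambda$ into the pairs $\{\alpha,\pi_j\alpha\}$. Replace the integral over $b$ in $R_t\mu_\alpha$ by a Riemann sum, and approximate the square roots of its terms in $L^2$. This gives disjoint finite sets $K_\alpha$, slopes $b_k$, and real $g_k\in C_c^\infty(\R^2)$ with $\sum_{k\in K_\alpha}\|g_k\|_2^2=1$. Put $K=\bigcup_\alpha K_\alpha$. Let $a_\alpha(t,y)\in\R^K$ have entries $g_k(y-tb_k)$ for $k\in K_\alpha$, and zero otherwise. If the approximations are fine enough, \eqref{eq:sundial} holds with $|a_\alpha|^2$ in place of $R_t\mu_\alpha$ and with error $2\eta'$.

The map $Uu=\sum_\alpha u_\alpha(t)a_\alpha(t,y)$ is an isometry, and $DU=U(-i\partial_t)$. Write $a_\alpha=|a_\alpha|n_\alpha$, where $n_\alpha(t,y)$ is a measurable real unit vector supported in $K_\alpha$. For $t\in J_j$ and $c=\{\alpha,\alpha'\}\in\mathcal P_j$, put
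\[
H=n_\alpha n_{\alpha'}^{\mathsf T}+n_{\alpha'}n_\alpha^{\mathsf T}\quad\text{on }E_{j,c}=\{\Theta_{j,c}>0\}.
\]
These sets are disjoint, and we put $H=0$ outside them. Then $Ha_\alpha=1_{E_{j,c}}|a_\alpha|n_{\alpha'}$ for $t\in J_j$. Since $(x-x')^2\leq|x^2-x'^2|$ for $x,x'\geq0$,
\[
|Ha_\alpha-a_{\alpha'}|^2\leq\big||a_\alpha|^2-\Theta_{j,c}\big|+\big|\Theta_{j,c}-|a_{\alpha'}|^2\big| .
\]
Hence $\|(HU-U\Pi)u\|\leq2\sqrt{\eta'}\sum_\alpha\|u_\alpha\|_\infty$. The range of $W_1$ was fixed before $\eta'$. So $(D,D+H)$ is a realization, with maps $UW_0$ and $UW_1$.

\emph{From $H$ to a scalar.} For $z\in E_{j,c}$ and $Z\in\C^K$ put
\[
\varphi_z(Z)=2\,\operatorname{sign}\operatorname{Re}\big(\overline{n_\alpha\cdot Z}\;\,n_{\alpha'}\cdot Z\big),
\]
and put $\varphi_z=0$ for all other $z$. If $Z$ is a standard complex Gaussian vector, then
\begin{equation}\label{eq:gauss}
\E\big[\varphi_z(Z)\bar Z_kZ_l\big]=H_{kl}(z).
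\end{equation}
Indeed, $\zeta=n_\alpha\cdot Z$, $\zeta'=n_{\alpha'}\cdot Z$ and the orthogonal remainder of $Z$ are independent. The means of $\varphi_z$, $\varphi_z|\zeta|^2$ and $\varphi_z|\zeta'|^2$ vanish by symmetry. With $\vartheta$ a uniform angle, the remaining coefficient is
\[
\E[\varphi_z\bar\zeta\zeta']=2\,(\E|\zeta|)^2\,\E|\cos\vartheta|=2\cdot\frac\pi4\cdot\frac2\pi=1 .
\]

Now replace each $k\in K$ by $M$ copies $(k,r)$ with the same slope. The isometry $(\mathcal Jv)_{(k,r)}=M^{-1/2}v_k$ intertwines the two transport operators. Put
\[
Z_k=M^{-1/2}\sum_{r=1}^Me^{i\theta_{(k,r)}},\qquad F(z,\theta)=\varphi_z(Z).
\]
Symmetry among the copies gives $H^F\mathcal J=\mathcal JH_M$, where $(H_M)_{kl}=\E[\varphi_z(Z)\bar Z_kZ_l]$. The function $\varphi_z$ is bounded and is continuous off a Gaussian null set, and the $Z_k$ have bounded fourth moments. So the central limit theorem and \eqref{eq:gauss} give $H_M(z)\to H(z)$ for every $z$, boundedly. By dominated convergence, $(D,D+H^F)$ is a realization for large $M$.

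Finally, convolve $F$ in $\theta$ with a product of Fej\'er kernels, and cut it off and mollify it in $z$. These operations keep $F$ real, bounded by $2$, and invariant under a common rotation of all the angles. They therefore produce masks, whose coupling matrices converge to $H^F$ boundedly and locally in measure.
\end{proof}

\subsection{Wave packets}

\begin{proof}[Proof of Theorem~\ref{thm:embed}]
Take the realization of Lemma~\ref{lem:mask} with error $\eta/4$. Let $\Sigma$ be a small connected piece of the real analytic surface $\{s=\lambda_0\}$ around $\xi_0$.

\emph{Matching the slopes.} Choose linear coordinates $(t,y,y')\in\R\times\R^2\times\R^{d-3}$ in which $\nabla s(\xi_0)\cdot\nabla=\partial_t$. For $\xi\in\Sigma$ write
\[
\nabla s(\xi)\cdot\nabla=c(\xi)\big(\partial_t+b(\xi)\cdot\nabla_y+b'(\xi)\cdot\nabla_{y'}\big).
\]
Then $c(\xi_0)=1$, and $b$ and $b'$ vanish at $\xi_0$. The map $(b,b')$ is the Gauss map in a chart, so its differential at $\xi_0$ has rank at least two. After reordering the transverse coordinates, $b:\Sigma\to\R^2$ is a submersion at $\xi_0$. For small $\kappa>0$ we can thus find $\xi_k\in\Sigma$ with $b(\xi_k)=\kappa b_k$, and $\xi_k\to\xi_0$ as $\kappa\to0$.

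Replace every function $u(t,y)$ by $C_\kappa u(t,y/\kappa)\chi(y')$, where $\chi$ is a fixed bump and $C_\kappa$ makes this map isometric. Replace $F$ by $F(t,y/\kappa,\theta)\tilde\chi(y')$, where $0\leq\tilde\chi\leq1$ is a bump equal to $1$ on $\supp\chi$. Both bumps are omitted if $d=3$. Let $D'$ act on the $k$th component of $L^2(\R^d;\C^K)$ as $-i\nabla s(\xi_k)\cdot\nabla$. Since $c(\xi_k)\to1$ and $b'(\xi_k)\to0$, the pair $(D',D'+H^F)$ is an $\eta/3$-realization for small $\kappa$. Fix such a $\kappa$ and call the maps $U_0,U_1$. They take values in $C_c^\infty$, so the error stays below $\eta/2$ when the $\xi_k$ are moved slightly within $\Sigma$.

\emph{Removing resonances.} Let $\mathbf e_l$ denote the standard basis of $\Z^K$. Let $\mathcal N$ be the finite set of vectors $\nu'+\mathbf e_l$, with $F_{\nu'}\neq0$ and $l\in K$, that are not basis vectors. We move the $\xi_k$ so that they are distinct and
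\begin{equation}\label{eq:nonres}
s(\zeta_\nu)\neq\lambda_0\quad\text{for all }\nu\in\mathcal N,\qquad\text{where }\zeta_\nu=\sum_k\nu_k\xi_k .
\end{equation}
To see that this is possible, note that $\nu\in\mathcal N$ has coordinate sum $1$, so some $\nu_k\notin\{0,1\}$. Put all the other points at $\xi_0$. Let $\xi_k=\xi_0+rv+O(r^2)$ move in $\Sigma$, with a tangent vector $v$ for which $q=\nabla^2s(\xi_0)(v,v)\neq0$. From $s(\xi_k)=\lambda_0$ and Taylor's formula,
\[
s(\zeta_\nu)-\lambda_0=\tfrac12(\nu_k^2-\nu_k)\,q\,r^2+O(r^3).
\]
So $s(\zeta_\nu)-\lambda_0$ is a nonzero real analytic function on the connected manifold $\Sigma^K$. Its zero set is nowhere dense, and \eqref{eq:nonres} can be arranged. As $\Sigma$ is small, the $\xi_k$ are also distinct modulo $2\pi\Z^d$.

\emph{The limit $h\to0$.} This step is the usual geometric optics expansion with nonresonant correctors~\cite{rauch}. For $g\in C_c^\infty(\R^d)$ and $\zeta\in\R^d$, define the signal $[g]_\zeta(x)=h^{d/2}g(hx)e^{i\zeta\cdot x}$ on $\Z^d$ or $\R^d$. Its norm is $O(1)$, and Taylor's formula gives, in norm,
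\begin{equation}\label{eq:wkb}
S[g]_\zeta=s(\zeta)[g]_\zeta+h\,[-i\nabla s(\zeta)\cdot\nabla g]_\zeta+O(h^2).
\end{equation}
For $u\in C_c^\infty(\R^d;\C^K)$ put $E_hu=\sum_k[u_k]_{\xi_k}$. The carriers are distinct, so $\langle E_hu,E_hu'\rangle\to\langle u,u'\rangle$. On $\R^d$ this follows from the Riemann--Lebesgue lemma, and on $\Z^d$ from Poisson summation. By \eqref{eq:wkb},
\begin{equation}\label{eq:free}
S_hE_hu=E_hD'u+O(h).
\end{equation}

Define
\[
V(x)=F\big(hx,(\xi_k\cdot x)_{k\in K}\big).
\]
This function is real and compactly supported, and $|V|\leq2$. Expanding the product gives
\[
VE_hu=E_hH^Fu+\sum_{\nu\in\mathcal N}[g_\nu]_{\zeta_\nu},\qquad g_\nu=\sum_lF_{\nu-\mathbf e_l}u_l .
\]
By \eqref{eq:nonres} we may define the linear corrector
\[
E_h'u=-h\sum_{\nu\in\mathcal N}\frac{[g_\nu]_{\zeta_\nu}}{s(\zeta_\nu)-\lambda_0}.
\]
It has norm $O(h)$, and \eqref{eq:wkb} gives $S_hE_h'u=-\sum_{\nu\in\mathcal N}[g_\nu]_{\zeta_\nu}+O(h)$. Therefore
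\begin{equation}\label{eq:pert}
(S_h+V)(E_h+E_h')u=E_h(D'+H^F)u+O(h).
\end{equation}
Set $W_0=E_hU_0$ and $W_1=(E_h+E_h')U_1$. By \eqref{eq:free}, \eqref{eq:pert} and the convergence of inner products, the four errors in Definition~\ref{def:realize} converge, as $h\to0$, to those of $U_0,U_1$. These are at most $\eta/2$, which proves the theorem.
\end{proof}

\section{Conclusions}\label{sec:concl}

The algebraic theory regards a CNN as one special representation of the polynomial algebra. For self-adjoint shifts and narrow bands, we have shown that one convolutional representation in dimension three approximately contains all the finite ones, together with their perturbations. In this regime, translation invariance of the shift and locality of the perturbation improve the worst-case stability of a filter by a factor of at most two. So CNNs and GNNs share their necessary conditions for stability there, as well as their sufficient ones.

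Two questions remain. The first is the case $d=2$, where Lemma~\ref{lem:sundial} lacks the second transverse direction over which it averages. The second is whether, on $\Z^3$, a fixed filter that is stable to pointwise perturbations must be operator Lipschitz on the interior of the spectrum. Theorem~\ref{thm:fixed}(b) excludes corners but does not settle this.

\end{document}
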